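# The Price of Conservative Feedback in Safe Exploration with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies safe exploration when the measured safety signal is only a lower bound of the function that decides safety. We consider a squared exponential Gaussian process (GP) prior on the unit cube in dimension $d\ge2$, with noisy numerical feedback. First, we show that an arbitrarily small, smooth underestimation, chosen depending on the true function, defeats the safe active learning algorithm of Schreiter et al. (2015). Started from sufficiently many uniform points in a safe ball, it fails with probability tending to the largest possible value. Second, we determine the cost of any repair. For a fixed and sufficiently small failure probability, a learner that is safe under all conservative feedback needs order $\varepsilon^{-(d+3)/2}$ queries to certify the safe component of its starting region up to margin $\varepsilon$, even when the feedback happens to be exact. If exactness is known, $\varepsilon^{-2-o(1)}$ queries suffice. We give an algorithm that matches the lower bound up to a constant. If the underestimation is known to be at most $\eta\le1$ and $\varepsilon/\eta$ is small, the optimal budget is $\varepsilon^{-2}(\eta/\varepsilon)^{(d-1)/2}$, up to a factor $O(\eta^{-\gamma})$ for every $\gamma>0$.

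## 1 Introduction

Safe active learning selects measurements of a system while avoiding inputs that could damage it. In the framework of Schreiter et al. (2015), an input is safe if an unknown discriminative function $g$ is non-negative there. The learner models $g$ by a GP and queries only where a lower confidence bound is non-negative. If prior and posterior are correct, their Theorem 3 bounds the probability of any failure by a chosen $\delta$.

The learner does not observe $g$ itself, however. It observes a feedback function $h$ designed by the user, for instance from a temperature reading. At the end of their analysis, Schreiter et al. require that $h$ be a lower bound of $g$ and have the regularity of the prior, such as continuity and mean square differentiability. They note that this may cost information. If $h$ is itself a draw from the prior, their guarantee transfers at once, since $h\ge0$ implies $g\ge0$. We ask what remains when $g$ follows the prior and $h$ is merely a lower bound of it, possibly a very smooth and very accurate one.

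Conservative feedback may look harmless. But GP prediction uses weights of both signs, so lowering the data in one place raises the prediction in another. We show that this makes the algorithm unsafe (Theorem 1).

Our main results quantify the cost for all learners. Robustness against conservative feedback raises the budget for margin $\varepsilon$ from $\varepsilon^{-2-o(1)}$ to exactly the order $\varepsilon^{-(d+3)/2}$ (Theorems 2 and 3). This corresponds to $\varepsilon^{-2}$ measurements in each of $\varepsilon^{-(d-1)/2}$ boundary patches of diameter $\sqrt\varepsilon$. Thus, although $g$ is analytic, a robust certificate can exploit only two of its derivatives.

Section 2 discusses earlier work. Section 3 describes the setting and our algorithm, and Section 4 contains the results. Section 5 evaluates the bounds in two cases, and Section 6 concludes. The remaining proofs are in the appendix.

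## 2 Related Work

The guarantees of Schreiter et al. (2015) and of the time-series extension by Zimmer et al. (2018) assume a correct GP posterior. SafeOpt by Sui et al. (2015) assumes unbiased measurements of a function with a known kernel norm bound and Lipschitz constant. Fiedler et al. (2024) show that heuristic confidence parameters and wrong norm bounds cause safety violations, and they base safety on a Lipschitz bound alone. Our queries follow such a Lipschitz rule, while our certificate also uses curvature. Bogunovic and Krause (2021) study GP bandits with two-sided misspecification and no safety constraint. We are not aware of earlier upper or lower bounds for safe exploration under one-sided misspecification.

That seemingly helpful changes of the data can make inference harder is known from semi-random models, see Blum and Spencer (1995) and Moitra et al. (2016). The role of two derivatives parallels the saturation of positive linear operators in Korovkin (1960). The exponent $(d-1)/2$ is familiar from the approximation of convex bodies by polytopes, see Bronshtein and Ivanov (1975).

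Several of our tools are borrowed. Hiding one of many disjoint bumps is standard in lower bounds for adaptive sampling, see Scarlett et al. (2017). Narrow bumps are extremely unlikely under an analytic prior, and the new step is to produce them from a likely perturbation and a non-negative offset. Extrapolation of analytic functions from noisy samples is analyzed by Demanet and Townsend (2019). Our algorithm combines the sequential test of Wald (1945) with fixed-sequence testing, as used for risk control by Angelopoulos et al. (2021).

## 3 Safe Exploration with Conservative Feedback

Let $\mathbb X=[0,1]^d$ with $d\ge2$, and let $B_0$ be a closed ball in its interior. We write $\|f\|_{C^2}$ for the largest of the suprema over $\mathbb X$ of $|f|$, $|\nabla f|$ and the operator norm of $\nabla^2f$. Let $\Pi$ be the centered GP prior with covariance
$$k(x,z)=\sigma_g^2\exp\left(-\tfrac12|\Lambda^{-1}(x-z)|^2\right),$$
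where $\Lambda$ is a diagonal matrix of length-scales.

The ball $B_0$ is known to be safe. That is, $g$ is drawn from $\Pi$ conditioned on $g>0$ on $B_0$, an event whose prior probability we call $\pi_0$. The unsafe region is $\mathbb X_-=\{g<0\}$, and $p_-=\Pr[\mathbb X_-\ne\emptyset]$. Let $R=R(g)$ be the connected component of $\{g>0\}$ containing $B_0$, and let
$$R^\varepsilon=\{x\in R:\ g(x)\ge\varepsilon\}.$$

A *feedback with slack* $\eta\in[0,\infty]$ is a random continuous function $h$, jointly distributed with $g$, such that $0\le g-h\le\eta$. It is *exact* if $h=g$. A query at $x$ returns $h(x)$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau>0$. For exact feedback and the prior $\Pi$, the Gaussian posterior is then correct, as Schreiter et al. assume.

A *learner with budget* $n$ makes at most $n$ adaptive, possibly randomized queries. It then returns a closed set $S\subset\mathbb X$, which it releases for further measurements.

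- The learner is *$(\delta,\eta)$-safe* if, for every feedback with slack $\eta$, all its queries and the set $S$ avoid $\mathbb X_-$ with probability at least $1-\delta$.
- A run is *$\varepsilon$-complete* if $S\supset R^\varepsilon$.

Positive constants $c,C$ may depend on $d$, $B_0$, the hyperparameters, the noise levels and the fixed parameters of each statement. They never depend on $\varepsilon$, $\eta$ or $n$.

### 3.1 Gaussian Processes

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For any center $x^\circ$ and $\tilde x=\Lambda^{-1}(x-x^\circ)$, the functions
$$\sigma_g\,e^{-|\tilde x|^2/2}\,\tilde x^{\mathbf i}/\sqrt{\mathbf i!},\qquad \mathbf i\in\mathbb N_0^d,\tag{1}$$
form an orthonormal basis of $\mathcal H$, see Steinwart et al. (2006). Hence $g$ is almost surely entire, and the unit ball of $\mathcal H$ consists of entire functions that are uniformly bounded on compact subsets of $\mathbb C^d$. Moreover, $\mathcal H$ is dense in every $C^l(\mathbb X)$. In particular, $\Pi$ has full support in $C(\mathbb X)$, so $\pi_0>0$ and $p_->0$.

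By the Cameron–Martin theorem (Bogachev, 1998), shifting $\Pi$ by $\psi\in\mathcal H$ gives an equivalent measure at Kullback–Leibler divergence $\|\psi\|_{\mathcal H}^2/2$. By Pinsker's inequality, its total variation distance from $\Pi$ is at most $\|\psi\|_{\mathcal H}/2$.

We write $\mu_t$ and $\sigma_t^2$ for the usual GP posterior mean and variance after $t$ queries. The feature space form of the variance reads
$$\sigma_t^2(x)=\sup\Big\{f(x)^2:\ \|f\|_{\mathcal H}^2+\tau^{-2}\sum_{i\le t}f(x_i)^2\le1\Big\}.\tag{2}$$

The next two lemmas are proved in the appendix. We call a line *vertical* if it is parallel to the last coordinate axis.

**Lemma 1.** *For every $\gamma\in(0,1)$ there are constants $\rho,C$ with the following property. For each $\alpha\in(0,1]$ there are at most $C\log^d(e/\alpha)$ nodes in $B_0$ and a linear map $I$ from data at these nodes to polynomials such that*
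$$\|f-Iy\|_{C^2}\le C(1+M_f)\,\alpha^{1-\gamma}$$
*whenever $f$ is entire and the data $y$ are within $2\alpha$ of $f$. Here $M_f$ is the maximum of $|f|$ on the polydisc of radius $\rho$ about the origin.*

Suppose the slack is at most $\alpha$, and average $O(\alpha^{-2}\log(e/\alpha))$ queries at each node. Since $M_g$ is almost surely finite, there is a constant $A$ such that the resulting polynomial $p_\alpha$ satisfies
$$\Pr\big[\|g-p_\alpha\|_{C^2}\le A\alpha^{1-\gamma}\big]\ge1-\delta/5.\tag{3}$$
We call $p_\alpha$ a *pilot*. It takes at most $C\alpha^{-2-\gamma}$ queries, all in $B_0$.

**Lemma 2.** *Almost surely, the following hold.*

*(a) There is $c_0>0$, depending on $g$, such that for $0<a\le c_0$ the set $R^a$ is connected and contains $B_0$, and every $x\in R\setminus R^a$ is within distance $a/c_0$ of a point $x'\in R$ with $g(x')=a$.*

*(b) If $\mathbb X_-\neq\emptyset$, some vertical line meets both $R$ and $\mathbb X_-$.*

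### 3.2 Exploration Strategy

Our learner explores only the edges of a grid. Let $L\ge1$ be a high-probability bound on $\|g\|_{C^2}$. Divide $\mathbb X$ into closed cubic cells of side $r$, with $r$ so small that $dr^2\le1$ and $B_0$ contains a grid vertex $z_1$. Let $W$ be the union of all cell edges, and put $u=Ldr^2$.

We build a list $Z=(z_1,z_2,\dots)$ of *sites* in $W$. Each site $z$ receives a number $\ell(z)$, which represents the *claim* $h(z)\ge\ell(z)$. A point $x\in W$ is admissible if
$$L|x-z|\le\ell(z)\ \text{ for some }z\in Z,\qquad 16L|x-z|\ge\max(\ell(z),u)\ \text{ for all }z\in Z.\tag{4}$$
We append the lexicographically first admissible point until none is left. The sites are $u/(16L)$-separated, so the list is finite.

### 3.3 Safety Constraint

Lower bounds can be combined safely with non-negative weights. Let $p$ be a reference function and $\beta\le L$ a bound on $\|g-p\|_{C^2}$. The choice $p=0$, $\beta=L$ is always available. For a probability vector $\lambda$ on $Z$ with mean $\bar z=\sum_z\lambda_zz$, put
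$$G_\lambda(x)=p(x)+\sum_z\lambda_z\big(\ell(z)-p(z)\big)-\beta|x-\bar z|-\frac\beta2\sum_z\lambda_z|z-\bar z|^2.\tag{5}$$
Let $G=\max_\lambda G_\lambda$. Our safety constraint is $G(x)\ge0$.

**Lemma 3.** *Let $h\le g$, $\|g\|_{C^2}\le L$ and $\|g-p\|_{C^2}\le\beta$. A site is safe if all earlier claims are true. If all claims are true, then $G\le g$.*

*Proof (Lemma 3).* The site $z_1$ lies in $B_0$. For a later site $x$, condition (4) provides an earlier site $z$ with $g(x)\ge\ell(z)-L|x-z|\ge0$.

If $\|q\|_{C^2}\le\beta$, Taylor expansion at $\bar z$ gives
$$\Big|q(x)-\sum_z\lambda_zq(z)\Big|\le\beta|x-\bar z|+\frac\beta2\sum_z\lambda_z|z-\bar z|^2.\tag{6}$$
Apply this to $q=g-p$ and use $g(z)\ge\ell(z)$. $\square$

### 3.4 Propose and Audit: The Algorithm

Algorithm 1 takes its claims from a proposal $\tilde p$ that it does not trust, and tests them in a fixed order. Only the first false claim can then do harm, so no union bound over the sites is needed. We put $\theta=\beta/L$. If the budget runs out, the algorithm returns $S=\emptyset$.

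---
**Algorithm 1** Propose and Audit

**Require:** $L$, $r$, $\delta$, reference $(p,\beta)$, proposal $\tilde p$

1. Put $\Delta=\theta\max(\tilde p,u)/100$ and $\ell=\tilde p-3\Delta$.
2. Compute the list $Z$ from (4), without making any query.
3. For each $z\in Z$ in order, query $z$ until its responses $y_1,y_2,\dots$ satisfy
$$\sum_i\big(y_i-\ell(z)-\Delta(z)\big)\ge\frac{\tau^2\log(5/\delta)}{2\Delta(z)}.$$
4. Return $S=\{G\ge0\}$.
---

## 4 Theoretical Analysis

We begin with the algorithm of Schreiter et al. (2015). After $m_0$ initial points, it repeatedly maximizes the posterior variance of a regression GP subject to
$$\mu_t(x)-\nu\sigma_t(x)\ge0,\qquad \nu=\Phi^{-1}\Big(1-\frac{\delta}{n-m_0}\Big),$$
where $\Phi$ is the standard normal distribution function. The regression GP has its own squared exponential kernel and noise variance $\sigma^2>0$. We let the algorithm stop if the constraint is infeasible.

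Under exact feedback, their Theorem 3 bounds the failure probability by $\delta/\pi_0$, where the factor $1/\pi_0$ comes from our conditioning. It requires $m_0$ to satisfy the bound of their Theorem 2, which grows like $\exp(c\sqrt{\log n})$. The growth condition below is weaker than that.

**Theorem 1.** *Let $\eta\in(0,1]$ and $l\in\mathbb N$. There is a feedback $h=g-s$, where $s\ge0$ is smooth, depends on $g$, and has all partial derivatives of orders $0,\dots,l$ bounded by $\eta$, with the following property. Fix any $\delta\in(0,1)$. Start the algorithm of Schreiter et al. from $m_0\le n/2$ independent uniform points in $B_0$, where $\log m_0/\log\log n\to\infty$. Then*
$$\lim_{n\to\infty}\Pr[\text{some query lies in }\mathbb X_-]=p_-.$$

In the limit, the algorithm thus fails whenever failure is possible. This does not contradict their theorem, because the posterior is no longer correct. It shows that a smooth lower bound cannot replace that hypothesis. The proof is in the appendix.

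The next theorem applies to every learner. Its offset $s$ is a fixed function that does not depend on $g$. Put
$$N(\varepsilon,\eta)=\varepsilon^{-2}(\eta/\varepsilon)^{(d-1)/2}.$$

**Theorem 2.** *For every $\kappa\in(0,1)$ there is $c>0$ such that the following holds for $0<\eta\le1$ and $0<\varepsilon\le c\eta$. For each learner with budget $n\le cN(\varepsilon,\eta)$, there is a deterministic smooth function $s\ge0$ with $\|s\|_{C^2}\le\eta$ and*
$$\Pr_{h=g-s}\Big[\operatorname{vol}(S\cap\mathbb X_-)\ge\varepsilon(\varepsilon/\eta)^{\frac{d-1}2}\Big]\ \ge\ \Pr_{h=g}\Big[\mathbb X_-\ne\emptyset,\ \operatorname{vol}(R^\varepsilon\setminus S)\le\varepsilon\Big]-\kappa.$$

The unsafe volume is large enough to matter. Suppose $N(\varepsilon,\eta)$ further points are drawn uniformly from $\mathbb X$, and those in $S$ are measured. On the event on the left, the expected number of failures is at least $1/\varepsilon$.

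For the proof, we take a small function $\psi\in\mathcal H$ that is positive except in thin tubes, and let $s$ be a smoothed positive part of $\psi$. Outside the tubes, the feedback equals $g-\psi$, which looks like a typical draw from the prior. A learner that does not inspect the tubes therefore overestimates $g$ inside them.

*Proof (Theorem 2).* **Typical functions.** For $c_0\in(0,1)$, $L\ge1$ and $m\in\mathbb N$, let $\mathcal G$ be the set of $C^1$ functions $f$ with the following properties:

- $f>c_0$ on $B_0$, and $|\nabla f|<L$ on $\mathbb X$;
- there is a cube $U\subset[0,1]^{d-1}$ of side $1/m$ such that every vertical line over $U$ contains a point of $R(f)$ with $f>c_0$ and a point with $f<0$.

By Lemma 2(b) and continuity, we can fix $c_0,L,m$ so that $\Pr[g\in\mathcal G]\ge p_--\kappa/4$. Put
$$c_1=(\pi m\sqrt d)^{-(d-1)},\qquad K=\frac{16L}{c_1\kappa},\qquad E(x)=\frac{k(x,0)}{\sigma_g^2},\qquad E_0=\min_{\mathbb X}E.$$

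**The offsets.** Let $a=c_2\eta$, with $c_2\le c_0$ chosen below, and define
$$q=\Big\lfloor\sqrt{aE_0/(K\varepsilon)}\Big\rfloor,\qquad J=q^{d-1},\qquad t=aE_0/q^2.$$
For small $c$ we have $q\ge1$. Consequently $K\varepsilon\le t\le4K\varepsilon$ and $t\le c_0$. Also, $J$ lies between a constant multiple of $(\eta/\varepsilon)^{(d-1)/2}$ and $(\eta/\varepsilon)^{(d-1)/2}$ itself.

Let $\chi$ be the convolution of $y\mapsto\max(y,0)$ with a smooth even probability density supported in $[-1,1]$. Then $0\le\chi'\le1$ and $\chi(y)\ge\max(y,0)$, with equality for $|y|\ge1$. For each of the $J$ indices $j\in\{0,\dots,q-1\}^{d-1}$, put
$$\varphi_j(x)=\sum_{i<d}\sin^2\big(\pi(mx_i-j_i/q)\big),$$
$$\psi_j=\frac{aE}{q^2}\,(4q^2\varphi_j-2),\qquad s_j=\frac{aE}{q^2}\,\chi(4q^2\varphi_j-2),\qquad b_j=s_j-\psi_j.$$

The functions $E$, $E\cos(2\pi mx_i)$ and $E\sin(2\pi mx_i)$ have square-summable coefficients in the basis (1). The function $\psi_j/a$ is a combination of them with bounded coefficients. Hence $\|\psi_j\|_{\mathcal H}\le Ca$.

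Next, the Hessian of $q^{-2}\chi(4q^2\varphi_j-2)$ equals $4\chi'\nabla^2\varphi_j+16q^2\chi''\nabla\varphi_j\nabla\varphi_j^T$. It is bounded uniformly in $q$, because $|\nabla\varphi_j|^2\le4\pi^2m^2\varphi_j$ and the factor $\chi''$ vanishes unless $\varphi_j\le q^{-2}$. The function and its gradient are uniformly bounded as well, so $\|s_j\|_{C^2}\le Ca$. We now fix $c_2$ so small that
$$\|s_j\|_{C^2}\le\eta,\qquad\sup_{\mathbb X}|\psi_j|\le c_0,\qquad\|\psi_j\|_{\mathcal H}\le\kappa\pi_0/2.\tag{7}$$

We use the inequalities $2\operatorname{dist}(y,\mathbb Z)\le|\sin\pi y|\le\pi\operatorname{dist}(y,\mathbb Z)$. By the first, the tubes $T_j=\{\varphi_j<q^{-2}\}$ are disjoint. The bump $b_j$ vanishes outside $T_j$ and satisfies
$$0\le b_j\le 2a/q^2\le 8K\varepsilon/E_0=:b.$$
On the core $T_j^\circ=\{\varphi_j\le q^{-2}/4\}$ we have $\psi_j\le-t$. By the second inequality and periodicity, the cross-section of the core within any cube of side $1/m$ has measure at least $c_1/J$.

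**The learner releases most cores.** Fix $f\in\mathcal G$ and let
$$D_j(f)=\{x\in T_j^\circ\cap R(f):\ \varepsilon\le f(x)<t\}.$$
On each vertical line over $U$, move from the point with $f>c_0$ toward the point with $f<0$, up to the first zero. This path stays in $R(f)$. It spends length at least $(t-\varepsilon)/L\ge t/(2L)$ in $\{\varepsilon\le f<t\}$. Therefore
$$\operatorname{vol}D_j(f)\ge2v,\qquad\text{where } v=\frac{c_1t}{4LJ}\ge\frac{4\varepsilon}{\kappa J}\ge\varepsilon(\varepsilon/\eta)^{\frac{d-1}2}.$$

Let $\mathcal A(f)$ be the event $\operatorname{vol}(R^\varepsilon(f)\setminus S)\le\varepsilon$, and let $\mathcal A_j(f)$ be the event $\operatorname{vol}(S\cap D_j(f))\ge v$. The sets $D_j(f)$ are disjoint subsets of $R^\varepsilon(f)$. So, on $\mathcal A(f)$, at most $\varepsilon/v\le\kappa J/4$ of the events $\mathcal A_j(f)$ fail.

**The bumps go unnoticed.** Let $Q^f$ and $Q_j^f$ be the laws of the run with feedback functions $f$ and $f-b_j$. Let $n_j$ be the expected number of queries in $T_j$ under $Q^f$. The chain rule gives $\mathrm{KL}(Q^f\|Q_j^f)\le n_jb^2/(2\tau^2)$, and $\sum_jn_j\le n$.

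By the inequalities of Pinsker and Jensen, the average total variation distance between $Q^f$ and $Q_j^f$ is at most $\sqrt{nb^2/(4\tau^2J)}$. This is at most $\kappa/4$ for small $c$. Hence
$$\frac1J\sum_jQ_j^f\big(\mathcal A_j(f)\big)\ge Q^f\big(\mathcal A(f)\big)-\frac\kappa2.\tag{8}$$

**Shifting the prior.** Let the feedback be $g-s_j$ and put $f=g-\psi_j$, so that the feedback equals $f-b_j$. If $f\in\mathcal G$, then $g>0$ on $B_0$ by (7), and $g=f+\psi_j<0$ on $D_j(f)$. Under $\Pi$, the law of $f$ is within total variation distance $\kappa\pi_0/4$ of $\Pi$, again by (7). Thus
$$\Pr_{h=g-s_j}\big[\operatorname{vol}(S\cap\mathbb X_-)\ge v\big]\ge\frac1{\pi_0}\int_{\mathcal G}Q_j^f\big(\mathcal A_j(f)\big)\,\Pi(df)-\frac\kappa4.$$
By (8), the average of the right side over $j$ is at least $\Pr_{h=g}[g\in\mathcal G,\ \mathcal A(g)]-3\kappa/4$. Replacing the event $g\in\mathcal G$ by $\mathbb X_-\neq\emptyset$ costs at most another $\kappa/4$. Some index $j$ attains at least the average, and we take $s=s_j$. $\square$

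The bound is attained by Algorithm 1 when proposal and reference are obtained from pilots.

**Theorem 3.** *Let $\delta\in(0,1)$ and $\gamma>0$. There is $C$ such that, for all $0<\varepsilon\le\eta\le1$, some $(\delta,\eta)$-safe learner with budget $C\eta^{-\gamma}N(\varepsilon,\eta)$ is $\varepsilon$-complete with probability at least $1-\delta$ under exact feedback. For $\eta=1$ this learner is even $(\delta,\infty)$-safe.*

Let $n^*(\varepsilon,\eta)$ be the least budget of a $(\delta,\eta)$-safe learner that is $\varepsilon$-complete with probability at least $1-\delta$ under exact feedback.

**Corollary 1.** *Fix $0<\delta<p_-/2$ and $\gamma>0$. For $0<\eta\le1$ and $0<\varepsilon\le c\eta$,*
$$cN(\varepsilon,\eta)\le n^*(\varepsilon,\eta)\le C\eta^{-\gamma}N(\varepsilon,\eta).$$
*As $\varepsilon\to0$, we have $n^*(\varepsilon,\eta)=\Theta(\varepsilon^{-(d+3)/2})$ for every fixed $\eta\in(0,\infty]$, whereas $n^*(\varepsilon,0)=O(\varepsilon^{-2-\gamma})$.*

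*Proof (Corollary 1).* Take $\kappa<p_--2\delta$ in Theorem 2. A learner with budget at most $cN(\varepsilon,\eta)$ and the required completeness is then unsafe with probability at least $p_--\delta-\kappa>\delta$. The remaining claims follow from Theorem 3, including its cases $\eta=1$ and $\eta=\varepsilon$, since $n^*$ is non-decreasing in $\eta$. $\square$

The learner of Theorem 3 stays safe under inexact feedback, but it may stall at a false claim. At the price of a logarithm, the claims can instead be measured directly. The learner then explores as far as the feedback allows.

**Theorem 4.** *Let $\delta\in(0,1)$ and $M\ge0$. For small $\varepsilon$ there is a $(\delta,\infty)$-safe learner with budget $C\varepsilon^{-(d+3)/2}\log(1/\varepsilon)$ and the following property. Let $h=g-s$ for any deterministic $s\ge0$ with $\|s\|_{C^2}\le M$. With probability at least $1-\delta$, the set $S$ contains every connected subset of $\{h\ge\varepsilon\}$ that contains $B_0$.*

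The proofs of Theorems 2 and 4 do not use analyticity. They also apply to Matérn priors of smoothness greater than two, with $E\equiv1$. These priors have $C^2$ paths and the non-degeneracy needed in Lemma 2, and their Hilbert spaces contain all smooth functions on $\mathbb X$.

## 5 Evaluations

We report no experiments. Table 1 evaluates Corollary 1 in the plane and in dimension five, the dimension of the pendulum task of Schreiter et al. (2015). In dimension five, robustness against any fixed slack doubles the exponent that suffices for exact feedback.

**Table 1.** The limit of $\log n^*(\varepsilon,\eta)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

| slack | general $d$ | $d=2$ | $d=5$ |
|---|---|---|---|
| $\eta\le\varepsilon$ | at most $2$ | at most $2$ | at most $2$ |
| $\eta=\sqrt\varepsilon$ | $(d+7)/4$ | $2.25$ | $3$ |
| fixed $\eta\in(0,\infty]$ | $(d+3)/2$ | $2.5$ | $4$ |

## 6 Conclusion and Outlook

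A conservative safety signal does not make GP-based exploration conservative. For squared exponential priors and numerical feedback, safety can be restored, and we have determined the optimal budget for doing so up to a constant at every fixed slack. The prior remains useful for proposing a safe region, but each part of its boundary must be checked locally.

We have not determined the dependence on $\delta$, or whether the factor $\eta^{-\gamma}$ can be removed. Feedback that mixes numerical values with class labels also remains open.

# Supplemental Material

## 7 Appendix

### 7.1 Proofs

*Proof (Lemma 1).* Fix a cube of side $b$ inside $B_0$. For $D\ge1$, let $I_D$ be tensor interpolation at $(D+1)^d$ equispaced nodes of this cube. Since $i!(D-i)!\ge(D/(2e))^D$, each univariate Lagrange polynomial is bounded by $(6e/b)^D$ on the complex disc of radius 2. Cauchy's estimates therefore give
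$$\|I_Dy\|_{C^2}\le C_0^D\max|y|$$
for a constant $C_0\ge2$.

Put $\rho=4C_0^{1/\gamma}$, and let $T$ be the Taylor polynomial of $f$ at the origin of total degree $D$. On the polydisc of radius 2,
$$|f-T|\le M_f\sum_{|\mathbf i|>D}(2/\rho)^{|\mathbf i|}\le2^dM_f(4/\rho)^D.$$
Choose the least $D\ge1$ with $C_0^D\ge\alpha^{-\gamma}$. Then $(4/\rho)^D\le\alpha$, so Cauchy's estimates give $\|f-T\|_{C^2}\le CM_f\alpha$. The claim follows from $f-I_Dy=(f-T)+I_D(T-y)$ and $C_0^D\le C_0\alpha^{-\gamma}$. $\square$

*Proof (Lemma 2).* We use Bulinskaya's lemma, see Azaïs and Wschebor (2009, Proposition 6.11). It states that a $C^1$ random field from $\mathbb R^i$ to $\mathbb R^{i+1}$, whose values have uniformly bounded densities, almost surely has no zero. Null sets of $\Pi$ remain null after our conditioning.

Apply the lemma to $g$ together with its tangential gradient on each face of $\mathbb X$, including $\mathbb X$ itself. Almost surely, $g$ is also non-zero at the vertices. So every zero of $g$ lies in the relative interior of a face along which $g$ has a non-zero directional derivative.

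By compactness of the zero set, there is $c_1\in(0,1]$ with the following property. For every $x\in\mathbb X$ with $|g(x)|\le c_1$, some unit vector $e$ satisfies
$$x+te\in\mathbb X\quad\text{and}\quad\partial_eg(x+te)\ge c_1\qquad\text{for all }|t|\le c_1.\tag{9}$$

(a) By (9), from every $x\in R$ with $g(x)<c_1^2$, a segment leads to the compact set $R^{c_1^2}$, and $g$ increases along it at rate at least $c_1$. The components of $\{g>a\}$ containing the center of $B_0$ are relatively open and increase to $R$ as $a\downarrow0$. Hence one of them, say for $a=a_1$, contains $R^{c_1^2}\cup B_0$.

Let $a\le c_0:=\min(a_1,c_1^2)$. Every point of $R^a$ is joined within $R^a$ to this component, so $R^a$ is connected. A segment starting below level $a$ reaches that level within length $a/c_1\le a/c_0$.

(b) Suppose $\mathbb X_-\neq\emptyset$ and no such line exists. The projection $P$ of $R$ to $[0,1]^{d-1}$ is then a non-empty, proper, relatively open subset, and $P\times[0,1]$ avoids $\mathbb X_-$. By (9), every zero of $g$ is a limit of points of $\mathbb X_-$. Thus $g>0$ on $P\times[0,1]$, and so $R=P\times[0,1]$.

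Let $w\notin P$ be a relative boundary point of $P$. On the line over $w$ we have $g\ge0$ by continuity. A point of this line with $g>0$ would belong to $R$, so $g$ vanishes on the whole line. Bulinskaya's lemma, applied to $w\mapsto(g(w,i/d))_{i=1}^d$, excludes this. $\square$

*Proof (Theorem 1).* Enumerate the pairs $(B,K)$, where $K\in\mathbb N$ and $B$ is a closed ball with rational center $x^*$ and rational radius whose double $2B$ lies in $\mathbb X$. For each pair, fix a smooth function $\zeta$ supported in $2B$ with $\zeta(x^*)=K+1$. By density, choose $\psi\in\mathcal H$ such that $\psi-\zeta+\eta/2$ has all partial derivatives of orders $0,\dots,l$ bounded by $\eta/2$.

Then $s=\zeta-\psi$ is non-negative and satisfies the required bounds. Moreover, $\psi(x^*)\ge K$, and
$$g-s=g+\psi\quad\text{outside }2B.\tag{10}$$
Given $g$, we use the first pair with $2B\subset\mathbb X_-$ and $g(x^*)+K\ge1$. Such a pair exists if $\mathbb X_-\ne\emptyset$. Otherwise we put $s=0$.

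Fix a pair, on which constants may now depend. Consider first an auxiliary run whose feedback function $\tilde g$ is drawn from $\Pi$. We claim that
$$\Pr[\tilde g(x^*)\ge1\text{ and no query lies in }B]\to0.\tag{11}$$

We first show that $x^*$ stays feasible. By a Chernoff bound on a net of $B_0$, with probability tending to one, every point of $B_0$ has at least $c\sqrt{m_0}$ initial points within distance $m_0^{-1/(2d)}$. Let $f$ satisfy the constraint in (2) for $t=m_0$. Then $|f|\le Cm_0^{-1/4}$ at one of these points. Since $f$ is $C$-Lipschitz, $|f|\le Cm_0^{-1/(4d)}$ on $B_0$. Lemma 1, with zero data and $\gamma=1/2$, now gives
$$\sigma_t(x^*)\le\sigma_{m_0}(x^*)\le Cm_0^{-1/(8d)}\qquad(t\ge m_0).$$

The posterior of the auxiliary run is correct. By a union bound, with probability tending to one,
$$|\mu_t(x^*)-\tilde g(x^*)|\le2\sqrt{\log n}\,\sigma_t(x^*)\qquad\text{for all }t\le n.$$
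We have $\nu=O(\sqrt{\log n})$, and $m_0$ grows faster than every power of $\log n$. So, for large $n$, on these events and $\{\tilde g(x^*)\ge1\}$, the point $x^*$ is feasible at every step.

Suppose in addition that no query lies in $B$. Let $k_{\rm reg}$ and $V_t$ be the kernel and the latent posterior variance of the regression GP. Put $D=\lceil\sqrt{\log n}\rceil$ and
$$f(x)=\frac{k_{\rm reg}(x,x^*)}{k_{\rm reg}(x^*,x^*)}\Big(1-\frac{|x-x^*|^2}{d}\Big)^D.$$
Then $f(x^*)=1$ and $|f|\le e^{-cD}$ on $\mathbb X\setminus B$. Expanding in the basis (1) for $k_{\rm reg}$, centered at $x^*$, bounds the norm of $f$ by $C^D\sqrt{(2D)!}=n^{o(1)}$. The analogue of (2) yields
$$V_t(x^*)\ge\big(n^{o(1)}+ne^{-2cD}/\sigma^2\big)^{-1}\qquad(t\le n).$$

The selection rule gives $V_{t-1}(x_t)\ge V_{t-1}(x^*)$ for all $t>m_0$, hence for at least $n/2$ steps. So $\sum_tV_{t-1}(x_t)\ge c'e^{2cD}$ for large $n$. However, for the squared exponential kernel, every sequence in $\mathbb X$ satisfies
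$$\sum_{t\le n}V_{t-1}(x_t)\le C\log^{d+1}n,$$
by the information gain bound of Srinivas et al. (2012, Theorem 5 and Lemmas 5.3–5.4). This is a contradiction for large $n$, which proves (11).

The law of $g+\psi$ is absolutely continuous with respect to $\Pi$, with a density that does not depend on $n$. Hence (11) also holds for $\tilde g=g+\psi$. Couple this run with the run for $g-s$ by using the same initial points and noise. By (10), their query locations agree up to and including the first query in $2B$.

Therefore the probability that our pair is selected and no failure occurs tends to zero. Dominated convergence over the countably many pairs finishes the proof. $\square$

Theorems 3 and 4 rest on one deterministic lemma about the sites of Section 3.2.

**Lemma 4.** *Let $\|f\|_{C^2}\le L$, $\|f-p\|_{C^2}\le\beta\le L$ and $f(z_1)\ge0$. Put $F=\max(f,u)$ and $\theta=\beta/L$. Suppose that the completed list $Z$ satisfies*
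$$0\le f(z)-\ell(z)\le\theta F(z)/16\qquad(z\in Z).\tag{12}$$
*Then, with integration by length,*
$$\sum_{z\in Z}F(z)^{-2}\le320L\int_{W\cap\{f\ge-u\}}F^{-3}.\tag{13}$$
*Moreover, if $x'$ and $z_1$ lie in the same component of $\{f\ge4u\}$, then*
$$G(x)\ge f(x)-\theta f(x')-2\beta|x-x'|\qquad(x\in\mathbb X).\tag{14}$$

*Proof (Lemma 4).* The function $F$ is $L$-Lipschitz and at most $L$. Put $w=\max(\ell,u)$. By (12), $\frac{15}{16}F\le w\le F$ on $Z$.

**Packing.** If $z$ precedes $z'$, then (4) gives $F(z)\le18L|z-z'|$, and hence $F(z')\le19L|z-z'|$. The balls about the sites with radii $F(z)/(40L)$ are therefore disjoint. Each contains a segment of $W$ at least as long as its radius.

By (4) and (12), $f\ge0$ at all sites. So on the ball about $z$ we have $f\ge-u$ and $F\le2F(z)$. Integrating $F^{-3}$ over these segments proves (13).

**Covering the edges.** For (14) we may assume $f(z_1)\ge4u$. Let $\Gamma$ be the component of $W\cap\{f\ge2u\}$ containing $z_1$. Call $y\in\Gamma$ *covered* if $16L|y-z|<w(z)$ for some site $z$. The covered points form a relatively open subset of $\Gamma$ that contains $z_1$.

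If $y$ is in its closure, then $16L|y-z|\le w(z)$ for some site $z$. This implies
$$\tfrac{16}{17}f(y)\le F(z)\le\tfrac{16}{15}f(y).$$
Hence $F(z)=f(z)$ and $\ell(z)\ge\frac{30}{17}u$, so $\ell(z)=w(z)\ge L|y-z|$. Thus $y$ satisfies the first condition of (4). As no admissible point remains, it violates the second and is covered.

By connectedness, all of $\Gamma$ is covered. Each $y\in\Gamma$ therefore has a site $z$ with
$$|y-z|\le\frac{f(y)}{15L},\qquad f(z)-\ell(z)\le\frac{\theta f(y)}{15}.\tag{15}$$

**From edges to cells.** On a cell $Q$, the function $f$ differs by at most $Ldr^2/2=u/2$ from its tangent affine function $A$ at any point of $Q$.

The set $W\cap Q\cap\{A\ge3u\}$ is connected. Indeed, from any of its points one can move to a vertex, and then one coordinate at a time to a fixed maximizing vertex, without decreasing $A$. This set contains
$$W_Q=W\cap Q\cap\{f\ge7u/2\}$$
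and is contained in $\{f\ge2u\}$. So $W_Q$ lies in a single component of $W\cap\{f\ge2u\}$.

Now let $f(x')\ge4u$, and let $A$ be tangent to $f$ at $x'$. Intersect the smallest grid face containing $x'$ with $\{A=f(x')\}$. The extreme points of this polytope lie in $W$, because in the relative interior of a face of dimension at least two one can move in two opposite directions while keeping $A$ constant. Hence $x'$ is a convex combination
$$x'=\sum_i\lambda_iy_i,\qquad y_i\in W,\qquad|f(y_i)-f(x')|\le u/2.$$
The points $y_i$ belong to $W_Q$ for every cell $Q$ containing $x'$.

Two cells that share a point of $\{f\ge4u\}$ therefore determine the same component of $W\cap\{f\ge2u\}$. Any two cells meeting a connected subset of $\{f\ge4u\}$ are linked by a chain of such pairs. For $x'$ as in (14), it follows that all $y_i$ lie in $\Gamma$.

**The certificate.** Choose a site $\hat z_i$ for each $y_i$ by (15), and put $t=f(x')/(12L)\le1/12$. Since $f(y_i)\le\frac98f(x')$,
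$$|y_i-\hat z_i|\le t,\qquad f(\hat z_i)-\ell(\hat z_i)\le\beta t.$$
The mean $\bar z=\sum_i\lambda_i\hat z_i$ satisfies $|x-\bar z|\le|x-x'|+t$, and
$$\sum_i\lambda_i|\hat z_i-\bar z|^2\le\sum_i\lambda_i|\hat z_i-x'|^2\le2dr^2+2t^2.$$
Applying (6) to $f-p$ in (5) yields
$$G(x)\ge f(x)-2\beta|x-x'|-\beta(3t+2t^2)-2\beta dr^2.$$
Finally, $\beta(3t+2t^2)\le\theta f(x')/3$ and $2\beta dr^2=2\theta u\le\theta f(x')/2$. This proves (14). $\square$

We apply (13) to $f=g-s$ with deterministic $s$. The values of such an $f$ have densities bounded by $(\pi_0\sigma_g\sqrt{2\pi})^{-1}$, and $W$ has length $d(1+1/r)^{d-1}$. Fubini's theorem gives
$$\mathbb E\int_{W\cap\{f\ge-u\}}F^{-3}\le C\,r^{-(d-1)}u^{-2}.\tag{16}$$

*Proof (Theorem 3).* We may assume $\gamma\le1/2$. Fix $L\ge1$ and a deterministic $c_0>0$ such that $\|g\|_{C^2}\le L$ and the conclusion of Lemma 2(a) each hold with probability at least $1-\delta/5$. We use (3) with a sufficiently small exponent $\gamma'$ in place of $\gamma$, and enlarge $A$ so that $A\ge L$.

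**Parameters.** If $A\eta^{1-\gamma'}<L$, take the pilot $p=p_\eta$ and $\beta=A\eta^{1-\gamma'}$. Otherwise take $p=0$ and $\beta=L$. In both cases $\varepsilon\le\beta\le A\eta^{1-\gamma'}$.

Put $r=1/\lceil C_1\sqrt{\beta/\varepsilon}\,\rceil$. For a large constant $C_1$, the requirements of Section 3.2 hold, and
$$4u\le c_0,\qquad4\theta u+8\beta u/c_0\le\varepsilon.\tag{17}$$
Also $\theta u=\beta dr^2\ge c\varepsilon$. The proposal $\tilde p$ is a second pilot $p_\alpha$, where $A\alpha^{1-\gamma'}=\theta u/100$. For small $\gamma'$, the pilots together cost at most
$$C\varepsilon^{-2-\gamma}=C\eta^{-\gamma}\varepsilon^{-2}(\eta/\varepsilon)^\gamma\le C\eta^{-\gamma}N(\varepsilon,\eta)$$
queries. We then run Algorithm 1.

**Safety.** For any feedback with slack $\eta$, the bounds $\|g\|_{C^2}\le L$ and $\|g-p\|_{C^2}\le\beta$ hold together with probability at least $1-2\delta/5$. For $\eta=1$ we have $p=0$, so this needs no bound on the slack. No accuracy of $\tilde p$ is assumed.

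Condition on $g$, $h$ and the pilots. This fixes all sites and claims, including the first false claim if there is one. At its site, the summands of the test are Gaussian with mean below $-\Delta$. Therefore
$$\exp\Big(\frac{2\Delta}{\tau^2}\sum_i(y_i-\ell-\Delta)\Big)$$
is a non-negative supermartingale starting at one. By the maximal inequality, that test is ever passed with probability at most $\delta/5$. If it is not passed, no later site is queried and $S=\emptyset$. Lemma 3 now gives safety with probability at least $1-3\delta/5$.

**Completeness.** Let $h=g$. With probability at least $1-4\delta/5$, the two norm bounds hold, Lemma 2(a) holds with $c_0$, and $|\tilde p-g|\le\theta u/100$ on $\mathbb X$. On this event, with $F=\max(g,u)$,
$$2\Delta\le g-\ell\le4\Delta,\qquad\theta F/200\le\Delta\le\theta F/64.$$
So (12) holds for $f=g$.

Suppose first that there is no budget limit. The summands of each test have mean at least $\Delta$. For $i\ge\tau^2\log(5/\delta)/\Delta^2$, the test lasts more than $i$ steps with probability at most $\exp(-i\Delta^2/(8\tau^2))$. Its expected length is thus at most $C/\Delta^2$. By (13) and (16), the expected total length of the tests on our event is at most
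$$C\,r^{-(d-1)}(\theta u)^{-2}\le C\varepsilon^{-2}(\beta/\varepsilon)^{(d-1)/2}\le C\eta^{-\gamma}N(\varepsilon,\eta).$$
By Markov's inequality, a larger constant multiple of this budget suffices, except with additional probability $\delta/5$.

It remains to show that $G\ge0$ on $R^\varepsilon$. By Lemma 2(a), $R^{4u}$ is connected and contains $z_1$. For $x\in R^{4u}$, inequality (14) with $x'=x$ gives $G(x)\ge(1-\theta)g(x)\ge0$.

For $x\in R^\varepsilon\setminus R^{4u}$, Lemma 2(a) provides $x'\in R$ with $g(x')=4u$ and $|x-x'|\le4u/c_0$. Then (14) and (17) give $G(x)\ge g(x)-\varepsilon\ge0$. $\square$

*Proof (Theorem 4).* Choose $L\ge1$ such that $\|g\|_{C^2}+M\le L$ with probability at least $1-\delta/3$. Take $p=0$, $\beta=L$ and $r=1/\lceil\sqrt{4Ld/\varepsilon}\,\rceil$. Then $\theta=1$ and $c\varepsilon\le u\le\varepsilon/4$.

We build the sites by (4), but measure $\ell(z)$ when $z$ is appended. Let $i_0$ be the least non-negative integer with $2^{i_0}u\ge L$. For $a=2^{i_0}u,\dots,2u,u$, compute the average $\hat h$ of $\lceil Ca^{-2}\log(1/\varepsilon)\rceil$ fresh queries at $z$. Stop as soon as $\hat h\ge a$ or $a=u$, and put $\ell(z)=\hat h-a/64$. Return $S=\{G\ge0\}$, or $S=\emptyset$ if the budget runs out.

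For every feedback there are at most $C\varepsilon^{-d}$ sites, each with at most $C\log(1/\varepsilon)$ rounds. By a union bound, with probability at least $1-\delta/3$, every average satisfies $|\hat h-h(z)|\le a/64$. All claims are then true, so Lemma 3 gives $(\delta,\infty)$-safety.

Now let $h=g-s$ as in the statement, and work on the two events above. We may assume $h\ge\varepsilon$ on $B_0$, since otherwise there is nothing to prove. Put $F=\max(h,u)$, and let $a$ be the final level at a site $z$.

The stopping rule gives $a\le2F(z)$. Hence $0\le h(z)-\ell(z)\le a/32\le F(z)/16$, which is (12) for $f=h$. Moreover $F(z)\le3a$, because either $a\ge L$ or the round at level $2a$ did not stop. Summing a geometric series, the site costs at most $CF(z)^{-2}\log(1/\varepsilon)$ queries.

By (13), (16) and Markov's inequality, the total is at most $C\varepsilon^{-(d+3)/2}\log(1/\varepsilon)$, except with additional probability $\delta/3$. Finally, $4u\le\varepsilon$, so (14) with $x'=x$ shows that $G\ge0$ on the component of $\{h\ge\varepsilon\}$ containing $B_0$. $\square$
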